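# Pólya urn model with an unrestricted vocabulary: the limits of the information bound for the precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pólya urn model is a standard model for word counts, and its likelihood theory assumes a fixed vocabulary and many documents. This paper determines how far the resulting information bound for the precision $\alpha$ remains attainable when the vocabulary is unrestricted and the word probabilities are unknown. For $M\ge2$ documents of common length $n\ge2$, the worst-case loss in squared error is a factor of order
$$1+\frac{\alpha}{Mn}+\mathbf 1\{M=2\}\log\log\Big(e+\frac n\alpha\Big).$$
This holds when $\alpha$ is bounded away from zero, the largest word probability is bounded away from one, and the resulting relative error is small. Explicit examples show that no estimator avoids this factor, and a non-iterative estimator matches it. In particular, under these conditions three documents attain the bound up to a constant if $\alpha=O(n)$, whereas two documents lose a factor $\log\log n$ when $\alpha$ is of order one.

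**Keywords and phrases:** Pólya urn model, Information bound, Minimax lower bound, Incidental parameters, Text categorization.

## 1. INTRODUCTION

In a Pólya urn, a color becomes more likely each time it is drawn. The resulting Dirichlet-multinomial distribution has long been used for overdispersed counts [12], and it describes the tendency of a word to recur within a document [10]. Its parameters are a probability vector $\boldsymbol p$ on $K$ colors, or words, and a precision $\alpha$. In empirical Bayes applications, $\alpha$ determines how strongly observed frequencies are smoothed.

For parameter estimation, Mosimann [12] gave a moment estimator, and Minka [11] and Zhou and Lange [18] gave algorithms for the maximum likelihood estimate (MLE). Zhang, Wu and Zhou [17] studied a minorization-maximization algorithm. They also stated that a consistent MLE is asymptotically normal, with the inverse Fisher information as covariance, when $K$ is fixed and the number $M$ of urns grows. Write $V/M$ for the resulting variance of the estimate of $\alpha$. The classification model in [17] has the opposite shape: its vocabulary is large, and it has one Dirichlet vector for each of only two, three or five classes. This raises the question whether any estimator achieves a squared error of order $V/M$ uniformly over vocabularies, and how many urns it needs.

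Earlier results cover other parts of the picture. For a nonatomic base measure there is no nuisance parameter, and one urn yields a variance of about $\alpha/\log n$ [6, 7]. Oikonomidis and Trevezas [14] compare the asymptotic efficiency of explicit estimators when the Dirichlet vectors themselves are observed. It has been known since Neyman and Scott [13] that many nuisance parameters can make an information bound unattainable; see also [9]. We know of no result that determines the size of this loss for Pólya urns.

We show that the loss has order
$$\rho=1+\frac{\alpha}{Mn}+\mathbf 1\{M=2\}\log\log\Big(e+\frac n\alpha\Big)\tag{1}$$
for documents of common length $n$ from a nondegenerate urn, provided that $\rho V/M$ is small relative to $\alpha^2$. The lower bound applies to all estimators. The upper bound holds with the value of $V$ at the true parameter, and its constant does not depend on $K$.

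The closest techniques come from distribution testing. The example for the term $\alpha/(Mn)$ hides rare words behind more frequent ones, a device from [2, 16]. Its critical scale $\alpha\asymp Mn^{3/2}$ corresponds to the sample size $K^{2/3}M^{1/3}$ for testing equality of $M$ distributions [5, 8]. Our pilot estimator adapts the statistic of Chan et al. [4]. The separation between two and three urns has a different source, the times at which words first occur, and appears to have no counterpart in that literature.

Section 2 reviews the model. Section 3 evaluates $V$ and presents the lower bound and the estimator. Section 4 gives the consequences for text classification, and Section 5 concludes. The two theorems are proved in the Appendix.

## 2. THE PÓLYA URN MODEL

Let $K\ge2$, $p_k>0$, $\sum_kp_k=1$ and $a_k=\alpha p_k$. A document is a sequence $X_1,\dots,X_n$ of colors with the prediction rule
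$$\Pr(X_{m+1}=k\mid X_1,\dots,X_m)=\frac{a_k+\#\{j\le m:X_j=k\}}{\alpha+m}.\tag{2}$$
Equivalently, the draws are i.i.d. given a $\mathrm{Dir}(a_1,\dots,a_K)$ vector. A sequence with counts $y_k$ has probability $\prod_ka_k^{[y_k]}/\alpha^{[n]}$, where $a^{[j]}=a(a+1)\cdots(a+j-1)$. We observe $M\ge2$ independent documents of length $n\ge2$. If only counts are recorded, a uniformly random ordering restores this model.

For $\eta\in(0,1)$, let $\Theta_\eta$ consist of all $(K,\boldsymbol p,\alpha)$ with $\alpha\ge\eta$ and $\max_kp_k\le1-\eta$. We work on $\Theta_\eta$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\eta$. Put
$$\theta=\frac n\alpha,\qquad \nu=\frac{\theta}{1+\theta},\qquad L=\log(e+\theta).$$

When one color is under discussion we drop its index and write $\lambda=np=a\theta$. Its count in the first $m$ draws is $Y_m$, and $Y=Y_n$. The following standard facts will be used.

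1. By (2), $Y$ stochastically dominates $\mathrm{Bin}(n,p/(1+\theta))$. The first occurrence time $\tau$ of the color, set to $n+1$ if it is absent, satisfies
$$\Pr(\tau=j)=\Pr(\tau\ge j)\frac a{\alpha+j-1},\qquad 1\le j\le n.\tag{3}$$

2. The beta-binomial variable $Y_m$ has mean $mp$, and
$$\mathrm{Var}\,Y_m=\frac{mp(1-p)(\alpha+m)}{\alpha+1},\qquad E(Y_m-mp)^3=\frac{(1-2p)(\alpha+2m)}{\alpha+2}\,\mathrm{Var}\,Y_m.\tag{4}$$
The $j$th factorial moment of $Y$ is at most $\theta^ja^{[j]}$.

3. Given $P\sim\mathrm{Beta}(a,\alpha-a)$, $Y$ is $\mathrm{Bin}(n,P)$. We have $E(P-p)^4\le3p^2/\alpha^2+6p/\alpha^3$ and $E\sqrt P=\frac{\Gamma(a+1/2)\Gamma(\alpha)}{\Gamma(a)\Gamma(\alpha+1/2)}\lesssim a/\sqrt\alpha$. Hence
$$E(Y-\lambda)^4\lesssim\lambda^2(1+\theta)^2+\lambda(1+\theta)^3,\qquad E\sqrt Y\lesssim a\sqrt\theta.\tag{5}$$

4. Given the positions of color $l$, the other positions form a Pólya sequence with parameters $(a_k)_{k\ne l}$.

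Dependence between colors at most doubles a variance. The method of the next proof is familiar from [3].

**Lemma 2.1.** *Let $h_k$ be a function of the positions of color $k$ in finitely many independent documents. Then $\mathrm{Var}\sum_kh_k\le2\sum_k\mathrm{Var}\,h_k$.*

*Proof.* Let $\xi^k_u$ indicate that position $u$ has color $k$. Let $I$ be a set of positions, $I_i$ of which lie in document $i$. For $k\neq l$, property 4 gives
$$E\Big[\prod_{u\in I}\xi_u^k\,\Big|\,\xi^l\Big]=\prod_i\frac{a_k^{[I_i]}}{(\alpha-a_l)^{[I_i]}}\prod_{u\in I}(1-\xi_u^l).$$
So the self-adjoint operator $h\mapsto E[E[h\mid\xi^l]\mid\xi^k]$ on functions of $\xi^k$ is triangular in the monomial basis. Its diagonal entries for $I\ne\emptyset$ are at most $p_kp_l/((1-p_k)(1-p_l))$. This number therefore bounds the squared correlation of $h_k$ and $h_l$, and
$$2|\mathrm{Cov}(h_k,h_l)|\le\frac{p_l}{1-p_k}\mathrm{Var}\,h_k+\frac{p_k}{1-p_l}\mathrm{Var}\,h_l.$$
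Summing over $k<l$ proves the lemma. □

## 3. PARAMETER ESTIMATION

### 3.1 The information bound

The Fisher information of one document for $(a_1,\dots,a_K)$ is $\mathrm{diag}(t_k)-s\mathbf 1\mathbf 1'$, where, with $y_k$ the count of color $k$,
$$t_k=E\sum_{j=0}^{y_k-1}\frac1{(a_k+j)^2},\qquad s=\sum_{m=0}^{n-1}\frac1{(\alpha+m)^2}.$$
Since $\alpha=\sum_k a_k$, the Cramér–Rao bound for $\alpha$ with $\boldsymbol p$ unknown is $V/M$, where
$$V=\frac{B}{1-sB},\qquad B=\sum_k\frac1{t_k}.$$
For equal lengths, this is the asymptotic variance in [17, Theorem 3.2]. Our proofs do not use that theorem. Define
$$w(a)=\min(1,a+1/L),\qquad\bar w=\sum_kp_kw(a_k),\qquad\kappa=\sum_k\min(1,a_k).$$

**Lemma 3.1.** *On $\Theta_\eta$, $V\asymp\alpha^2\bar w/(\nu^2\kappa)$.*

*Proof.* Comparison with a telescoping sum gives $\nu/\alpha\le s\lesssim\nu/\alpha$. Fix a color and put $\pi_m=(a+Y_m)/(\alpha+m)$, which has mean $p$. By (2), $t=\sum_{m<n}(\alpha+m)^{-2}E\pi_m^{-1}$. Thus
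$$g:=\frac{pt}s-1=\frac1s\sum_{m<n}\frac{g_m}{(\alpha+m)^2},\qquad g_m=E\frac p{\pi_m}-1=E\frac{(\pi_m-p)^2}{p\pi_m}.$$
We claim that
$$g\asymp\nu\min(L,1/a).\tag{6}$$

For the upper bound, $\pi_m\ge a/(\alpha+m)$ gives $g_m\le m/\alpha$, so $g\le\log(1+\theta)\lesssim\nu L$. This suffices if $a<2$ and $\theta<1$. If $a<2$ and $\theta\ge1$, then $t\le a^{-2}+a^{-1}$ also gives $g\lesssim at\lesssim\nu/a$. If $a\ge2$, averaging the posterior mean of $1/P$ gives
$$E\frac1{a+Y_m-1}=\frac{\alpha-1}{(a-1)(\alpha+m-1)}.$$
By concavity of $x/(1+x)$, it follows that $E(a+Y_m)^{-1}\le(a+m(a-1)/\alpha)^{-1}$. Hence $g_m\le2\nu/a$.

For the lower bound, the Cauchy–Schwarz inequality and (4) give
$$g_m\ge\frac{(\mathrm{Var}\,\pi_m)^2}{pE[\pi_m(\pi_m-p)^2]}\ge\frac{\mathrm{Var}\,\pi_m}{p(p+2/\alpha)}\gtrsim\frac m{(\alpha+m)(1+a)},\qquad m\ge1.$$
Summing over $m\le\min(n-1,\lceil\alpha\rceil)$ gives $g\gtrsim\nu/(1+a)$. This suffices unless $a<1<\theta$. In that case $g\gtrsim1$, and so
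$$g\gtrsim1+g=\frac{pt}s\gtrsim\frac{\Pr(Y>0)}a\ge\frac{1-(1+\theta)^{-a}}a\gtrsim\min(L,1/a).$$
This proves (6).

Since $\nu+1/L\asymp1$, (6) implies $1/(1+g)\asymp w(a)$ and $g/(1+g)\asymp\nu/(1+a)$. Averaging these over the colors with weights $p_k$ gives $sB\asymp\bar w$ and $1-sB\asymp\nu\kappa/\alpha$, respectively. The lemma follows. □

Because $\bar w\ge1/L$ and $\kappa\le\alpha$, we always have
$$V\gtrsim V_*:=\frac\alpha{\nu^2L}.\tag{7}$$

### 3.2 A lower bound for all estimators

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $M,n\ge2$ and $\alpha_0\ge1$. Let $\rho_0,V_0$ be the values of $\rho,V_*$ at $\alpha_0$, and assume $\rho_0V_0/M\le\alpha_0^2$. Put*
$$\mathcal P=\{(K,\boldsymbol p,\alpha):\ \alpha_0/2\le\alpha\le6\alpha_0,\ \max_kp_k\le1/2,\ V\le CV_0\}.$$
*For every estimator $\hat\alpha$, which may be randomized and may use $K$, there is a point of $\mathcal P$ at which*
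$$\Pr\Big\{(\hat\alpha-\alpha)^2\ge\frac{\rho_0V_0}{CM}\Big\}\ge\frac14.$$

The proof is given in Appendix A.1. On $\mathcal P$ we have $\rho\asymp\rho_0$ and $V\asymp V_0$. The squared error therefore exceeds the information bound at the true parameter by a factor of order $\rho$.

The following heuristic explains why two urns are special. In the continuous-time embedding of the urn [1], color $k$ first appears after an exponential time of rate $a_k$. From $M$ such times with sum $S$, the best unbiased estimate of $a_k$ is $(M-1)/S$. Its variance is finite for $M\ge3$ and diverges logarithmically for $M=2$. A long document reveals times between about $1$ and $L$, which turns the divergence into $\log L$.

### 3.3 A new estimation algorithm

We use two exact estimating equations. Both are linear in $\alpha$ and free of $\boldsymbol p$.

For the first, arrange $2G$ of the documents in $G=\max(1,\lfloor M/4\rfloor)$ pairs, and keep the others in reserve. Let $d\in\{1,2,4,\dots\}$ satisfy $d-1\le M-2G$. For a given pair and color, let $y,z$ be the two counts and $T=y+z$. Let $W$ be the total count of the color in the first $d-1$ reserve documents. Define
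$$Q=\frac{(y-z)^2-T+2yz/n}{n(T+W)},\qquad R=r(y,z)+r(z,y),$$
where
$$r(y,z)=y\Big(1-\frac yn\Big)\Big[\Big(1-\frac zn\Big)\varphi(y,z)+\frac zn\varphi(y,z-1)\Big],\qquad\varphi(y,z)=\frac{2z+1+W}{(y+z+W)(y+z+W+1)}.$$
Terms with a zero coefficient are omitted, and $Q=0$ if $T=0$. Let $Q_d,R_d$ be the sums of $Q,R$ over colors, averaged over pairs.

For the second, fix $\beta\ge1$ and put $H(j)=\sum_{l=0}^{j-1}(\beta+l)^{-1}$. Form $\lfloor M/q\rfloor$ disjoint blocks of $q=\min(M,3)$ documents. For a given block and color, let $\tau_1,\dots,\tau_q$ be the first occurrence times, and put
$$x_i=H(\min(\tau_i,n)),\qquad S=\sum_ix_i,\qquad F_i=\min(x_1,1)\frac{x_i}S,\qquad U=(1-x_1)_+.$$
If $\tau_i\le n$, let $\Delta_i$ be the decrease in $F_i$ when $x_i$ is replaced by $H(\tau_i-1)$, also within $S$. Otherwise let $\Delta_i=0$. Let $z$ be the count of the color in the second document of the block. Define $N_\beta$ and $D_\beta$ as the sums over colors, averaged over blocks, of
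$$\sum_i(\tau_i-1)\Delta_i\qquad\text{and}\qquad\sum_i\Delta_i+\frac znU,$$
respectively.

**Lemma 3.2.** *For each color, $E[\alpha Q-R\mid W]=0$, and*
$$\hat a:=\sum_i(\alpha+\tau_i-1)\Delta_i+\frac{\alpha z}nU$$
*has mean $a$. In particular, $E(N_\beta+\alpha D_\beta)=\alpha$.*

*Proof.* Let $f(y,z)=(y-z)/(y+z+W+1)$. Let $\xi,\xi'$ indicate that the last draws of the two paired documents have the given color. By (2), given the earlier draws, $(\alpha+n)\xi-y$ and $(\alpha+n)\xi'-z$ both have mean $a$. Hence
$$[\alpha(\xi-\xi')+(n\xi-y)-(n\xi'-z)]\,f(y-\xi,z-\xi')$$
has mean zero given $W$. Given $(y,z,W)$, the indicators are independent with means $y/n$ and $z/n$. Since $f$ is antisymmetric and $f(y,z)-f(y-1,z)=\varphi(y,z)$, averaging over the indicators yields $\alpha Q-R$.

Next fix $i$, condition on the other documents, and write $F(j)$ for the value of $F_i$ at $x_i=H(j)$. Since $F(0)=0$, (3) gives
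$$E(\alpha+\tau_i-1)\Delta_i=a\sum_{j=1}^n\Pr(\tau_i\ge j)[F(j)-F(j-1)]=aEF_i.$$
Finally, $E(\alpha zU/n)=aEU$ by independence, and $\sum_iF_i+U=1$. □

**Algorithm 3.1.**

*Step 1.* Take the smallest $d$ with $dnQ_d\ge R_d$, or the largest available $d$ if there is none. Set $\tilde\alpha=R_d/Q_d$ if $Q_d>0$, and $\tilde\alpha=1$ otherwise.

*Step 2.* Let $\beta$ be the least power of two that is at least $\max(1,\tilde\alpha)$.

*Step 3.* If $n\ge2\beta$ and $D_\beta\le1/2$, return $\hat\alpha=N_\beta/(1-D_\beta)$. Otherwise return $\hat\alpha=\tilde\alpha$.

Step 2 is Le Cam's device of discretizing a pilot estimate. A color absent from a pair or block contributes nothing to it. The algorithm therefore does not need $K$, and it takes $O(Mn\log M)$ arithmetic operations and table look-ups.

### 3.4 Optimality of the algorithm

**Theorem 3.2.** *For all $\eta,\delta\in(0,1)$ there is $C=C(\eta,\delta)$ with the following property. If $M,n\ge2$, $(K,\boldsymbol p,\alpha)\in\Theta_\eta$ and $C\rho V/M\le\alpha^2$, then Algorithm 3.1 satisfies*
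$$\Pr\Big\{(\hat\alpha-\alpha)^2\le C\rho\frac VM\Big\}\ge1-\delta.$$

The proof is given in Appendix A.2. By (7), the hypothesis can hold only if $\rho V_*/M\lesssim\alpha^2$. So, for $\alpha\ge1$, Theorem 3.1 shows that the factor $\rho$ is best possible throughout the range of $(M,n,\alpha)$ in which Theorem 3.2 applies.

## 4. AN APPLICATION TO TEXT CLASSIFICATION

Suppose that $\rho_0V_0/(M\alpha_0^2)$ is below a small absolute constant. By the two theorems, the least squared error that can be guaranteed on $\mathcal P$ with probability $0.8$ has order $\rho_0V_0/M$. Table 1 lists the cases.

*Table 1. Orders of the squared error on $\mathcal P$*

| Regime | Information bound | Best achievable |
|---|---|---|
| $\alpha\le n,\ M=2$ | $\alpha/L$ | $\alpha(1+\log L)/L$ |
| $\alpha\le n,\ M\ge3$ | $\alpha/(ML)$ | $\alpha/(ML)$ |
| $n\le\alpha\le Mn$ | $\alpha^3/(Mn^2)$ | $\alpha^3/(Mn^2)$ |
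| $\alpha\ge Mn$ | $\alpha^3/(Mn^2)$ | $\alpha^4/(M^2n^3)$ |

In the generative model of [17, Section 5.3.1], all words of a class are drawn from one Dirichlet vector. The concatenated training text of a class is thus one Pólya sequence, and $M$ is the number of classes. For $\alpha$ of order one and $n$ words per class, the optimal squared error on $\mathcal P$ has order $1/\log n$ with three or five classes. With two classes it has order $\log\log n/\log n$. These rates concern the smoothing parameter, not the classification error.

Equal lengths are not essential if the lengths lie within a bounded ratio of each other. Truncate to the shortest length for the upper bound, and extend to the longest for the lower bound. By Lemma 3.1, only the constants change.

## 5. DISCUSSION

Under the stated conditions, exactly two obstacles prevent the fixed-vocabulary variance from being attained in order over all vocabularies. One is a corpus with far fewer than $\alpha$ words. At $\alpha\asymp Mn^{3/2}$, for example, the information bound on $\mathcal P$ suggests a relative error of order $n^{-1/4}$, but a constant relative error is unavoidable. The other is having only two very long urns. This loss grows too slowly to matter numerically, and a third urn removes it.

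We have not determined the best constants, and we have not treated $\alpha\to0$ or very unequal lengths. The upper bound concerns Algorithm 3.1 and is not claimed for the MLE.

## APPENDIX A

### A.1 Proof of Theorem 3.1

All constants here are absolute, since $\mathcal P\subset\Theta_{1/2}$. Write $\theta_0,L_0$ for the values of $\theta,L$ at $\alpha_0$.

We use Le Cam's method with two priors (see [15, Chapter 2]). Suppose that each prior gives mass at least $0.9$ to a subset of $\mathcal P$, and that every $\alpha$ in one subset exceeds every $\alpha$ in the other by at least $\gamma$. Suppose also that the two marginal laws of the data are within total variation distance $0.2$. Thresholding $\hat\alpha$ at the middle of the gap gives a test, whose two error probabilities sum to at least $0.8$. Hence
$$\sup_{\mathcal P}\Pr(|\hat\alpha-\alpha|\ge\gamma/2)\ge0.3.$$
We also use that, along a smooth path of laws with Fisher information $I$, the total variation distance is at most $\frac12\int\sqrt I$. This follows from the Cauchy–Schwarz inequality.

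We give one example for each term of (1). The first example makes the other two necessary only when the corresponding term exceeds a large constant.

**Example 1: the term $1$.** Let $\boldsymbol p$ be uniform on $K\ge2\alpha_0L_0$ colors. For $\alpha\in[\alpha_0,2\alpha_0]$, Lemma 3.1 gives $V\asymp V_0$. The information per document along this path is $t_1/K-s=1/V$. Point masses at $\alpha_0$ and $\alpha_0+\gamma$ therefore work with $\gamma=c\sqrt{V_0/M}\le\alpha_0$, for small $c$.

**Example 2: two long documents.** Let $M=2$ and let $L_0$ be large. Put
$$a=\frac1{L_0},\qquad K=\lceil\alpha_0L_0\rceil,\qquad J=\Big\lfloor\frac12\log_2L_0\Big\rfloor,\qquad\epsilon=\frac{0.1}{\sqrt{KJ}}.$$
Then $2^J\le\sqrt K$, $a2^J\le1/2$ and $\alpha_0\le Ka\le2\alpha_0$. Under the first prior every $a_k$ equals $a$. Under the second the $a_k$ are independent, equal to $a2^j$ with probability $\epsilon2^{-j}$ for $j=1,\dots,J$, and equal to $a$ otherwise.

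The documents can be generated from independent $\mathrm{Gamma}(a_k,1)$ variables, two for each color, by normalizing and sampling. It suffices to compare the laws of these variables. Let $\ell_j$ be the likelihood ratio of two observations of shape $a2^j$ relative to shape $a$. For $u=a2^j$ and $v=a2^l$, under shape $a$,
$$E\ell_j\ell_l=\Big[\frac{\Gamma(a)\Gamma(u+v-a)}{\Gamma(u)\Gamma(v)}\Big]^2\le2\Big[\frac{uv}{a(u+v-a)}\Big]^2\le2\cdot4^{\min(j,l)}.$$
Here we used $\Gamma(x)=\Gamma(1+x)/x$ and $0.88\le\Gamma\le1$ on $[1,2]$. The $\chi^2$ divergence for one color is therefore
$$\mathrm{Var}\sum_j\epsilon2^{-j}\ell_j\le2\epsilon^2\sum_{j,l}2^{-|j-l|}\le\frac{0.06}K.$$
For all colors together it is at most $e^{0.06}-1$, so the total variation distance is below $0.2$.

Under the second prior, $Z=\alpha-Ka$ is nonnegative, and
$$0.05\,a\sqrt{KJ}\le EZ\le0.1\,a\sqrt{KJ}.$$
Since $\sum_j\epsilon2^{-j}(a2^j)^2\le0.2a^2$, we have $\mathrm{Var}\,Z\le0.2Ka^2$ and $E\sum_ka_k^2\le1.2Ka^2$. For large $L_0$, the inequalities of Chebyshev and Markov show that, with probability at least $0.9$,
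$$\gamma:=\frac{a\sqrt{KJ}}{40}\le Z\le Ka,\qquad\sum_ka_k^2\le24Ka^2.$$
On this event, and also under the first prior, we have $\kappa=\alpha\in[\alpha_0,4\alpha_0]$ and $\max_kp_k\le1/2$. Lemma 3.1 gives $V\lesssim\sum_ka_k^2+\alpha/L\lesssim V_0$, so these points lie in $\mathcal P$. Finally, $\gamma^2\asymp V_0\log L_0$, as required.

**Example 3: a small corpus.** Let $b=\alpha_0/(Mn)$ be large. Then $\theta_0=1/(Mb)$ and $V_0\asymp\alpha_0^3/n^2$. The hypothesis of the theorem gives $b^2\le2n$, so $n$ is also large.

Take $K=\lceil\alpha_0\rceil$. Let $\xi_1,\dots,\xi_K$ be independent, equal to $b$ with probability $1/b$ and to $1$ otherwise. The two priors are given by $a_k=\xi_k/u$ with $u=1$ and $u=1+\epsilon$. Here $\epsilon=cb/\sqrt n\le1$, where $c$ is a small constant chosen before the threshold for $b$.

Given $\xi$, consider a $2M\times K$ table of independent negative binomial entries. Entries in column $k$ have shape $\xi_k/u$, scale $\sigma=4u\theta_0\le1$ and mean $\mu=4\theta_0\xi_k$. Their mass function is
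$$\frac{\prod_{j<y}(\mu+j\sigma)}{y!\,(1+\sigma)^{y+\mu/\sigma}}.$$
Given its total, each row is Dirichlet-multinomial with parameters $(a_k)$. A row total has mean at least $4n$ and variance at most twice its mean, so it is below $n$ with probability at most $1/n$. Except with probability $2/n$, at least $M$ rows have total at least $n$. Ordering the first $M$ of them at random and truncating to length $n$ produces our data. Up to an error of $4/n$ in total variation, it thus suffices to compare the tables.

The mean $\mu$ does not depend on $u$, and $\sigma/2\le\mu\le2$ for $u\in[1,2]$. The score of an entry with respect to $\sigma$ is
$$\sum_{j<y}\frac j{\mu+j\sigma}-\frac y{1+\sigma}+\frac\mu{\sigma^2}\Big[\log(1+\sigma)-\frac\sigma{1+\sigma}\Big].$$
Its absolute value is at most $y(y-1)/(2\mu)+y+\mu/2$. The $j$th factorial moment of $y$ is $O(\mu^j)$ for $j\le4$, so the information in one entry is $O(1)$.

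Let $P_1,P_b$ be the laws of a column given $\xi_k=1,b$. Each has information $O(M)$. The marginal law is $P=(1-1/b)P_1+P_b/b$. With dots denoting derivatives in $\sigma$,
$$\sum\frac{\dot P^2}P\le2\sum\frac{\dot P_1^2}P+\frac2b\sum\frac{\dot P_b^2}{P_b}.$$
The last term is $O(M/b)$. We split the first sum on the right according to the column total $T$.

* If $T\le1$, the score under $P_1$ is at most $T+4/b$ in absolute value. Since $E_{P_1}T=8/b$ and $P\ge P_1/2$, these columns contribute $O(1/b)$.
* If $T\ge2$, then
$$\frac{P_1}{P_b}=(1+\sigma)^{2M(b-1)/u}\prod_i\prod_{j<y_i}\frac{1+ju}{b+ju}\le e^8\Big(\frac3b\Big)^2,$$
because all factors in the double product are at most one and two of them have $j\le1$. Thus $P_1/P\lesssim1/b$, and these columns contribute $O(M/b)$.

The columns are independent, so the table has information $O(KM/b)$. The distance between the two laws of the table is $O(\theta_0\epsilon\sqrt{KM/b})=O(c)$, which is small enough.

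The sum $\sum_k\xi_k$ is at least $K$, has mean at most $2K$, and has variance at most $Kb$. With probability at least $15/16$ it is within $4\sqrt{Kb}$ of its mean. On that event $K/2\le\alpha\le3K$, $\max_kp_k\le b/K\le1/2$ and $\kappa\ge K/2$. Hence $V\lesssim V_0$, and the point lies in $\mathcal P$. Since $K\epsilon/\sqrt{Kb}\ge cb$ is large, the two ranges of $\alpha$ are separated by at least $K\epsilon/2-8\sqrt{Kb}\ge\gamma:=K\epsilon/4$. Finally, $\gamma^2\asymp bV_0/M$. □

### A.2 Proof of Theorem 3.2

Call an available $d$ *admissible* if $d=1$ or $d\theta\le4$. In either case $d\nu\le4$.

**Lemma A.1.** *Fix a pair, a color and an admissible $d$, and put $\omega=\min(1,d\nu a)$. Then:*

(a) $0\le R\le4$ *and* $ER\lesssim\omega/d$;

(b) *if $d=1$, then $T-nQ\ge0$ and* $E(T-nQ)\lesssim\lambda(\theta^{-1/2}+\min(1,a))$;

(c) $E[R\mid W]\gtrsim\lambda/(1+\theta+\lambda+W)$;

(d) $E(\alpha Q-R)^2\lesssim\omega/(d\nu)^2$.

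*Proof.* The numerator of $Q$ equals $Z=T(T-1)-(4-2/n)yz$. Since $2yz\le T(T-1)$, we have $|Z|\le T(T-1)$ and $|nQ|\le(T-1)_+$. By property 2 and Vandermonde's identity, the $j$th factorial moment of $T$ is at most $\prod_{i<j}(2\lambda+i\theta)$.

(a) For $y\ge1$, each value of $\varphi$ occurring in $r(y,z)$ lies in $[0,4/(T+W)]$. So $0\le R\le4T/(T+W)$, with $0/0=0$. This gives $ER\le8\lambda$, and $ER\le8/(d+1)$ by exchangeability of the $d+1$ documents. Also $ER=\alpha EQ\le2a$ by Lemma 3.2. Since $\min(a,\lambda)\le2\nu a$, the claim follows.

(b) Here $W=0$, and $T-nQ=1+(4-2/n)yz/T$ for $T\ge1$. Thus
$$0\le T-nQ\le\sqrt y+\sqrt z+2\sqrt{yz}.$$
Now apply (5) and $(E\sqrt y)^2\le\lambda$.

(c) Let $C_0>4$ be a large constant. If $\theta\ge C_0$ and $a\le1/C_0$, then $d=1$ and (b) gives $E(nQ)\ge\lambda$. Thus $ER\ge a$, which suffices.

Otherwise $\theta\lesssim1+\lambda$. Each value of $\varphi$ in $r(y,z)$ is at least $(z+1+W)/(2(T+1+W)^2)$. Therefore
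$$R\ge\frac X{2(T+1+W)^2},\qquad X=y(1-y/n)(z+1+W).$$
We have $E[X\mid W]\asymp\lambda(\lambda+1+W)$, because $Ey(1-y/n)=(n-1)p(1-p)\alpha/(\alpha+1)$. Reweight the law of $(y,z)$ by $X$. The mean of $y$ becomes $1+(n-2)(a+1)/(\alpha+2)$, and that of $z$ is at most $1+(n-1)(a+1)/(\alpha+1)$. Both are at most $1+\lambda+\theta$. Jensen's inequality under the reweighted law gives
$$E[R\mid W]\gtrsim\frac{\lambda(\lambda+1+W)}{(1+\theta+\lambda+W)^2}\gtrsim\frac\lambda{1+\theta+\lambda+W}.$$

(d) By (a), $ER^2\lesssim\omega/d\lesssim\omega/(d\nu)^2$. It remains to prove $E(nQ)^2\lesssim(1+\theta)^2\omega/d^2$. Note that $d\nu a=d\lambda/(1+\theta)$. There are three cases.

* If $d\lambda\le1+\theta$, admissibility gives $E(nQ)^2\le2\lambda(2\lambda+\theta)\lesssim\lambda(1+\theta)/d$.
* If $d=1$ and $\lambda>1+\theta$, then
$$|nQ|\le1+2(\sqrt y-\sqrt z)^2\le1+\frac4\lambda[(y-\lambda)^2+(z-\lambda)^2],$$
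and (5) gives $E(nQ)^2\lesssim(1+\theta)^2$.
* If $d\ge2$ and $d\lambda>1+\theta$, then $\theta\le\min(2,4\lambda)$. Hence $EZ^2\lesssim\lambda^2$, by (5) if $\lambda\ge1$ and by the factorial moments if $\lambda<1$. By property 1, $W$ dominates $\mathrm{Bin}((d-1)n,p/3)$, so
$$E(1+W)^{-2}\le2E\frac1{(W+1)(W+2)}\lesssim(d\lambda)^{-2}.$$
Independence of $Z$ and $W$ gives $E(nQ)^2\lesssim d^{-2}$. □

**Lemma A.2.** *Put $\epsilon^2=(1+\alpha/(Mn))/(M\nu^2\kappa)$. There is $C_1=C_1(\eta,\delta)$ such that $C_1\epsilon\le1/2$ implies $\Pr(|\tilde\alpha-\alpha|\le C_1\epsilon\alpha)\ge1-\delta$.*

*Proof.* For admissible $d$, put
$$\kappa_d=\sum_k\min(1,d\nu a_k),\qquad h_d=\frac{\min(1,M\nu)}{d\nu}.$$
The $h_d$ form a geometric sequence with $h_d\ge1/4$. Since $\kappa_d\ge d\nu\kappa/4$ and $d\nu\le1/h_d$,
$$\frac1{M\nu^2\kappa_d}\lesssim\epsilon^2h_d,\qquad\frac d{M\kappa_d}\le\frac{(d\nu)^2}{M\nu^2\kappa_d}\lesssim\frac{\epsilon^2}{h_d}.\tag{8}$$

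Let $v\ge1$, and let $E'$ denote expectation given the reserve documents. Put
$$\mu_k=\frac{\lambda_k}{1+\theta+d\lambda_k},\qquad\zeta_k=\frac{1+\theta+\lambda_k+W_k}{1+\theta+d\lambda_k}.$$
Then $E\zeta_k=1$ and $\sum_k\mu_k\asymp\kappa_d/d$. By Lemma A.1(c) and the inequalities of Cauchy–Schwarz and Markov, except with probability $1/v$,
$$E'R_d\gtrsim\sum_k\frac{\mu_k}{\zeta_k}\ge\frac{(\sum_k\mu_k)^2}{\sum_k\mu_k\zeta_k}\gtrsim\frac{\kappa_d}{dv}.$$
By Lemmas 2.1 and A.1(a), the conditional variance of $R_d$ is at most $8E'R_d/G$. Chebyshev's inequality and (8) then give $R_d\gtrsim\kappa_d/(dv)$, except with a further probability $O(v\epsilon^2/h_d)$.

Lemmas 2.1 and 3.2, applied given the reserve documents, and Lemma A.1(d) yield $E(\alpha Q_d-R_d)^2\lesssim\kappa_d/(Md^2\nu^2)$. So, except with total probability $O(1/v+v\epsilon^2/h_d)$, we have $R_d>0$ and
$$|\alpha Q_d/R_d-1|\lesssim v^2\epsilon\sqrt{h_d}.$$
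Take $v=v_0(4h_d)^{1/4}$ and sum over $d$. The failure probability is $O(1/v_0+v_0\epsilon^2)$, which is at most $\delta$ for large $v_0$ and then small $\epsilon$. On the remaining event, with $C_2=C_2(\eta,\delta)$,
$$|\alpha Q_d/R_d-1|\le C_2\epsilon h_d\quad\text{for every admissible }d.\tag{9}$$

Step 1 stops when $d\theta\cdot\alpha Q_d/R_d\ge1$. For small $\epsilon$, (9) has the following consequences.

* The test fails when $d\theta\le1/2$, because then $d\theta h_d\le1+\theta\le3/2$.
* If $d\theta>1/2$, then $d\nu\ge1/3$ and $h_d\le3$.
* The first $d$ with $d\theta\ge2$, if available, is admissible and passes the test.
* If there is no such $d$, all available $d$ are admissible. The largest is at least $M/4$, so it has $h_d\le4$.

The selected $d$ is therefore admissible with $h_d\le4$, and (9) proves the lemma. □

**Lemma A.3.** *Let $A\ge1$, and fix $\beta\ge1$ with $\alpha/A\le\beta\le A\alpha$ and $n\ge2\beta$. Put $\ell=1+\mathbf 1\{M=2\}\log L$. Then $D_\beta\ge0$ and, with constants depending on $\eta$ and $A$,*
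$$E(N_\beta+\alpha D_\beta-\alpha)^2\lesssim\frac{\ell\alpha\bar w}M,\qquad ED_\beta\lesssim\sqrt{\bar w}.$$

*Proof.* Fix a block and a color. Put $\Lambda=H(n)$, so that $1<\Lambda\asymp L$. Since $\alpha+j\asymp\beta+j$, (3) gives
$$\Pr(x_i\le x)\lesssim ax\ \ (0\le x<\Lambda),\qquad\Pr(\tau_i\le n)\lesssim a\Lambda,\qquad Ex_i\lesssim1/a.\tag{10}$$
The last bound uses $Ex_i=\sum_{j=1}^n\Pr(\tau_i\ge j)/(\beta+j-1)$.

The derivative of $F_i$ in $x_i$ lies between $0$ and $2\min(x_1,1)/S\le4/(1+S)$. The step defining $\Delta_i$ has length $1/(\beta+\tau_i-1)\le1$. Hence
$$0\le\Delta_i\le\frac{8\cdot\mathbf 1\{\tau_i\le n\}}{(\beta+\tau_i-1)(1+S)}.\tag{11}$$
The sum $\sum_i(\alpha+\tau_i-1)\Delta_i$ is thus bounded by a constant. By (10) and independence of the documents, its second moment is at most a constant times
$$E\frac{\mathbf 1\{\min_i\tau_i\le n\}}{(1+S)^2}\lesssim\frac a\Lambda+\int_0^\Lambda\frac{\min(1,ax)^q}{(1+x)^3}\,dx.$$
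The integral is $O(a^2)$ for $q=3$, and at most $a^2\log(1+\Lambda)$ for $q=2$. So this part of $\hat a$ has variance $O(\ell aw(a))$.

For the other part, (4) gives $\mathrm{Var}(\alpha z/n)\lesssim a$. By (10), $EU^2\lesssim\min(1,a)$ and $\mathrm{Var}\,U\le E(1-U)\lesssim\min(1,1/a)$. By independence,
$$\mathrm{Var}(\alpha zU/n)=\mathrm{Var}(\alpha z/n)\,EU^2+a^2\,\mathrm{Var}\,U\lesssim aw(a).$$
Lemmas 2.1 and 3.2, and averaging over blocks, give the first bound.

For the second, (3) gives $E[\mathbf 1\{\tau_i\le n\}/(\beta+\tau_i-1)]\lesssim as\lesssim p$. For $j\ne i$, (10) gives $\Pr(x_j\le x)\lesssim\sqrt{ax}$ when $x<\Lambda$. Thus
$$E(1+x_j)^{-1}\lesssim\min(1,\,1/L+\sqrt a)\lesssim\sqrt{w(a)}.$$
By (11) and independence, $E\Delta_i\lesssim p\sqrt{w(a)}$. Also $E(zU/n)\lesssim pw(a)$. Summing over colors and applying Jensen's inequality completes the proof. □

*Proof of Theorem 3.2.* Constants may now depend on $\eta$ and $\delta$. We first show that there are constants $A$ and $w_1\le1/2$ such that
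$$\Pr(\alpha/A\le\beta\le A\alpha)\ge1-\delta\quad\text{if }C_1\epsilon\le1/2\text{ or }\bar w\le w_1.\tag{12}$$
If $C_1\epsilon\le1/2$, this follows from Lemma A.2 and $\alpha\ge\eta$.

Suppose instead that $C_1\epsilon>1/2$ and $\bar w\le w_1$. Since $L\ge1/w_1$, we can make $\theta$ as large as we wish by decreasing $w_1$. Also $\kappa\ge\alpha(1-\bar w)\ge\alpha/2$. Therefore $\epsilon^2\lesssim1/\alpha$, and so $\alpha\lesssim1\le\beta$. Summing Lemma A.1(a, b) over colors gives
$$ER_1\lesssim\alpha,\qquad2-Q_1\ge0,\qquad E(2-Q_1)\lesssim\bar w,$$
where we used $\theta^{-1/2}\lesssim1/L\le\bar w$. For small $w_1$, Markov's inequality shows that $Q_1\ge1$ and $R_1\le C_3\alpha\le n$ with probability at least $1-\delta$, where $C_3$ does not depend on $w_1$. Step 1 then selects $d=1$, and $\tilde\alpha\le C_3\alpha$. This proves (12).

The interval $[\alpha/A,A\alpha]$ contains a bounded number of powers of two. Lemma 3.1 gives $\alpha\bar w\lesssim V$, and $\ell\le\rho$. By Lemma A.3 and a union bound, with probability at least $1-\delta$, every such power $\beta$ with $1\le\beta\le n/2$ satisfies
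$$(N_\beta+\alpha D_\beta-\alpha)^2\lesssim\rho V/M.$$
On this event and the event in (12), whenever Step 3 returns $N_\beta/(1-D_\beta)$,
$$(\hat\alpha-\alpha)^2\le4(N_\beta+\alpha D_\beta-\alpha)^2\lesssim\rho V/M.\tag{13}$$

By Lemma A.3, we can choose $w_0\le w_1$ so small that $\bar w\le w_0$ has two consequences. First, $n\ge2A\alpha$. Second, with probability at least $1-\delta$, all these powers $\beta$ have $D_\beta\le1/2$. Thus, if $\bar w\le w_0$, (13) holds with probability at least $1-3\delta$.

If $\bar w>w_0$, Lemma 3.1 gives $\alpha^2\epsilon^2\lesssim\rho V/M$. For large $C$, the hypothesis of the theorem implies $C_1\epsilon\le1/2$. Then (12) applies, and Lemma A.2 gives $(\tilde\alpha-\alpha)^2\lesssim\rho V/M$ with probability at least $1-\delta$. Whichever value Step 3 returns, the required bound holds with probability at least $1-3\delta$. Replacing $\delta$ by $\delta/3$ completes the proof. □
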